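# The Cost of a Rigorous Lower Bound for Convex Problems with Free Variables and Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all variables of a convex optimization problem have finite bounds, a rigorous lower bound for the optimal value costs about one evaluation of the gradients. We show that this does not extend to free variables and interval data, under the hypothesis that upper bounds for Max-3-SAT have no proofs which can be checked exponentially faster than by enumeration. We exhibit a class of sparse linear programs in $n$ variables, with polynomially bounded condition numbers and polynomially small intervals, whose midpoint problems are solved in nearly linear time. Under the hypothesis, no error-free method bounds all of them from below in time $O(n^{5/4-\varepsilon})$, whatever a solver supplies. Under a second hypothesis, about cycles in sparse graphs, an objective function given by code can require the time of $n^{1-\varepsilon}$ evaluations even if its Hessian is the identity. We also prove, without any hypothesis, that this cost disappears if a small probability of error is allowed. Two randomly perturbed problems then give a lower bound, which is asymptotically sharp under Slater's condition if the optimal set is nonempty and bounded.

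**Mathematics Subject Classifications.** 90C25, 90C06, 65G20, 68Q17

**Key words:** Convex programming, Free variables, Interval arithmetic, Large-scale problems, Rigorous error bounds, Computational complexity

## 1. Introduction

A branch and bound method is reliable only if the lower bounds for its convex subproblems are. For large problems, it matters whether this reliability costs less than solving the subproblems.

Jansson [9] showed that it does if all simple bounds are finite. His bound uses one approximate Karush-Kuhn-Tucker point and one interval evaluation of the functions and their gradients. Its overestimation, however, is proportional to the product of the data radius and the simple bounds. For free variables it requires the verified solution of a linear interval system. Accordingly, the claim in [9] that verification is cheap is made only for finite simple bounds. The underlying task of verifying sparse linear systems at about the cost of solving them appears among the challenges of Neumaier [13] and Rump [15].

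The closest negative result known to us is due to Demmel, Diament and Malajovich [4]. They proved, under technical assumptions, that a guaranteed estimate for the inverse of a dense triangular matrix is as expensive as testing whether a matrix product vanishes. They conjectured that this test is as expensive as matrix multiplication. This would give the exponent $\omega/2<1.19$ in the number of entries, where $\omega$ is the exponent of matrix multiplication. It gives no polynomial gap if $\omega=2$.

Our aim is to treat the case left open in [9]. There are three main results.

1. Under a hypothesis on Max-3-SAT used in [3], no error-free method obtains a finite lower bound in time $O(n^{5/4-\varepsilon})$ for all members of an easily solved class of sparse linear programs with narrow interval data. For quadratic programs, such a method cannot avoid an overestimation proportional to the simple bounds (Theorem 4).
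2. Under a nondeterministic version of the cycle hypothesis of [1], the exponent $5/4$ becomes $3/2$. For objective functions given by code, the time of $n^{1-\varepsilon}$ evaluations is then insufficient for problems where $2n$ gradients suffice (Theorem 5).
3. If an error probability $\theta$ is accepted, two perturbed problems and two interval evaluations replace the linear interval system (Theorems 1 and 2). The probability refers only to the random numbers of the method. The problem and the solver are arbitrary.

Several ideas are borrowed. Embedding a matrix product in a triangular inverse comes from [4]. Passing from Max-3-SAT to closed paths in a layered graph follows Lincoln, Vassilevska Williams and Williams [11]. Williams [16] and Künnemann [10] showed that derandomizing an identity test would yield fast nondeterministic algorithms. Random test vectors go back to Freivalds [8] and Dixon [6], and random right hand sides are used as certificates by Dumas and Kaltofen [7]. Perturbing the objective is proposed in [9] for one-sided bounds. A recent separation of deterministic and randomized linear solvers [5] counts matrix-vector products. Theorems 3 to 5 below allow the method to read all of the data.

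Section 2 fixes the notation. Section 3 contains the lower bounds for free variables. Section 4 constructs sparse triangular matrices whose condition is hard to verify, and Section 5 applies them to linear and quadratic programming. Section 6 works out the randomized bound for these same problems.

## 2. Notation

Intervals, interval vectors and interval matrices are written in boldface. For an interval vector $\mathbf d$ we put $\|\mathbf d\|_1:=\max\{\|d\|_1: d\in\mathbf d\}$. A norm without subscript is the Euclidean or spectral norm. Logarithms have base 2, and $\tilde O$ suppresses logarithmic factors.

As in [9], we consider the family
$$
\min f(x;p)\quad\text{s.t.}\quad G(x;p)\le 0,\quad H(p)x=h(p),\quad x_J\in\mathbf x_J, \tag{1}
$$
where $p\in\mathbf p$, and $f$ and the components of $G$ are convex in $x\in\mathbf R^n$. The box $\mathbf x_J$ is bounded. The remaining $k$ variables $x_U$ are free. One-sided or very large bounds are included in $G$. We write $f^*\in[-\infty,\infty]$ for the infimum of the optimal values over $p\in\mathbf p$. The symbol $\nabla$ denotes a gradient or subgradient, and enclosures over $\mathbf p$ of all data at a given point are assumed to be available.

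A *rigorous method* is an algorithm which receives a problem and an arbitrary string, the *hint*, and returns a number $\underline f^*\le f^*$, possibly $-\infty$. This inequality must hold for every hint. The method *achieves* a bound in a given time if it returns that bound in that time for at least one hint. Time is measured on a random access machine, and producing the hint is free.

The hint may contain approximate solutions, multipliers, factorizations or random bits. Hence the definition covers every error-free postprocessing of every solver.

## 3. Lower Bounds from Perturbed Problems

We fix a point $a\in\mathbf R^k$, in practice the free part of an approximate solution. The first lemma is Lemma 1 of [9], with the free variables left on the right hand side.

LEMMA 1. *Let $\tilde x$, $\tilde y\ge0$ and $\tilde z$ be given. Let $\mathbf L$ and $\mathbf d$ enclose, for all $p\in\mathbf p$,*
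$$
\begin{aligned}
L(p)&:=f(\tilde x;p)+\tilde y^TG(\tilde x;p)+\tilde z^T(h(p)-H(p)\tilde x),\\
d(p)&:=\nabla f(\tilde x;p)+\nabla G(\tilde x;p)\tilde y-H(p)^T\tilde z,
\end{aligned}
$$
*and put*
$$
\beta:=\inf\big(\mathbf L+\mathbf d_J^T(\mathbf x_J-\tilde x_J)+\mathbf d_U^T(a-\tilde x_U)\big). \tag{2}
$$
*If $x$ is feasible for the parameter $p$, then $f(x;p)\ge\beta+d_U(p)^T(x_U-a)$.*

*Proof.* At a feasible point the objective is at least the Lagrangian. By convexity, the Lagrangian is at least $L(p)+d(p)^T(x-\tilde x)$. Now write $x_U-\tilde x_U=(a-\tilde x_U)+(x_U-a)$. □

The linear interval system in [9] serves to make $d_U(p)$ exactly zero. Instead, we make it approximately equal to prescribed nonzero vectors.

ALGORITHM 1. *Given are $\tau>0$, $0<\theta\le1$ and $w^1,\dots,w^r\in[-1,1]^k$.*

1. *For each of the $2r$ vectors $w=\pm w^i$, apply a solver to the midpoint problem with objective $f-\tau w^Tx_U$. Take its output as $\tilde x,\tilde y,\tilde z$, with negative components of $\tilde y$ replaced by zero.*
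2. *For each $w$ compute $\mathbf d$ and $\beta$. If $\|\mathbf d_U-\tau w\|_1>\theta\tau$ for some $w$, return $\underline f^*:=-\infty$.*
3. *Otherwise return as $\underline f^*$ the least of the numbers $\beta$.*

THEOREM 1. *The following statements hold for every family (1) and every behaviour of the solver.*

(i) *If $w^1,\dots,w^k$ are the unit vectors and $\theta=1$, then $\underline f^*\le f^*$.*

(ii) *Let $\theta=1/\mu$ with an integer $\mu\ge2$. After the family and $a$ have been fixed, draw all components of $w^1,\dots,w^r$ independently and uniformly from $\{(2j-1-\mu)/\mu: j=1,\dots,\mu\}$. Then*
$$
\operatorname{Prob}(\underline f^*>f^*)\le\theta^r .
$$

*Proof.* If no member of the family is feasible, there is nothing to prove. Let $x$ be feasible for $p$, and put $v:=x_U-a$. If step 3 is reached, Lemma 1 and the test in step 2 give
$$
f(x;p)\ge\underline f^*+\tau\Big(\max_i|v^Tw^i|-\theta\|v\|_\infty\Big). \tag{3}
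$$
In case (i) the bracket is zero.

In case (ii), let $(x,p)$ be fixed independently of the random vectors. By (3), the event $\underline f^*>f(x;p)$ implies $|v^Tw^i|<\theta\|v\|_\infty$ for all $i$. This is impossible if $v=0$. Otherwise choose $j$ with $|v_j|=\|v\|_\infty$. Given the other components of $w^i$, the inequality confines $w^i_j$ to an open interval of length $2/\mu$. Such an interval contains at most one of the $\mu$ possible values. Therefore
$$
\operatorname{Prob}(\underline f^*>f(x;p))\le\theta^r .
$$

Finally choose, independently of the random vectors, a sequence of feasible pairs whose objective values decrease to $f^*$. The corresponding events increase, and their union is the event $\underline f^*>f^*$. Hence this event satisfies the same bound. □

The estimate holds for the whole family at once, and also when $f^*=-\infty$. With $r=1$ only two interval evaluations are needed, whatever the number of free variables. Next we show that the bound is sharp.

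THEOREM 2. *Let $\mathbf p$ be a single point. Assume that the optimal set of (1) is nonempty and bounded, and that some feasible point satisfies all nonaffine inequalities strictly. Then there are $\tau_0,C>0$ with the following property. For $0<\tau\le\tau_0$ and all $w\in[-1,1]^k$, the problems in step 1 have Karush-Kuhn-Tucker points. With these points, their subgradients and exact arithmetic, Algorithm 1 returns*
$$
\underline f^*\ge f^*-C\tau .
$$

*Proof.* Let $x^*$ be optimal. Since the problem is convex and its optimal set is bounded, there are $c_1,c_2>0$ such that
$$
f(x)\ge f^*+c_1\|x-x^*\|_1-c_2
$$
on the feasible set. For $\tau\le\tau_0:=c_1/2$ the perturbed objective is therefore coercive on that set, and has a minimizer $\tilde x$. Comparison with $x^*$ gives $f(\tilde x)-f^*\le\tau\|\tilde x-x^*\|_1$, and hence $\|\tilde x-x^*\|_1\le2c_2/c_1$.

Multipliers exist by Slater's condition [14, Theorems 28.2 and 28.3]. The Karush-Kuhn-Tucker conditions give
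$$
d_U=\tau w,\qquad L=f(\tilde x),\qquad \inf d_J^T(\mathbf x_J-\tilde x_J)=0 .
$$
Thus step 2 is passed, and
$$
\beta=f(\tilde x)+\tau w^T(a-\tilde x_U)\ge f^*-\tau\big(\|a-x_U^*\|_1+2c_2/c_1\big).
$$
□

In this proof the test is passed with slack $\theta\tau$. If $f$ and $G$ are continuously differentiable, it is therefore also passed by sufficiently accurate approximations and sufficiently narrow enclosures, and $\beta$ changes continuously.

The rigorous variant (i) solves $2k$ problems. An elementary argument shows that this order cannot be improved by a method which only evaluates the objective.

PROPOSITION 1. *Let $f(x)=\frac12\|x\|^2$ on $\mathbf R^n$. Suppose that we know enclosures, each containing the exact quantity in its interior, of either*

(i) *the values and gradients at $n$ points, or*

(ii) *fewer than $n(n+1)/2$ scalars, each a value or a directional derivative of some order at some point.*

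*Then some convex function which is unbounded below is consistent with these enclosures.*

*Proof.* (i) Since $n$ points $x^i$ cannot positively span $\mathbf R^n$, there is $v\ne0$ with $v^Tx^i\le0$ for all $i$. Let $g$ be the maximum of the tangent planes of $f$ at these points. It has the same values and gradients as $f$ there, and it does not increase in the direction $v$.

(ii) There is a symmetric matrix $E\ne0$ such that all the given functionals vanish on $x^TEx$. Choose $t$ such that $I+tE$ is positive semidefinite and has a null vector $v\neq0$. Put $g(x):=\frac12x^T(I+tE)x$.

In both cases $g(x)-\eta v^Tx$ has the required properties for small $\eta>0$. □

This argument says nothing about a method which can inspect a sparse matrix or the code of $f$. Such methods are considered next.

## 4. Sparse Triangular Matrices

A class of statements *has proofs verifiable in time $t$* if some algorithm accepts every true statement in time $t$ for a suitable hint, and never accepts a false statement. We use the following hypotheses, where $\ell\ge3$.

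**(S$_\ell$)** Consider formulas in $\nu$ Boolean variables, consisting of distinct clauses with at most $\ell$ literals. For no $\varepsilon>0$ do the statements "no assignment satisfies $b$ or more clauses" have proofs verifiable in time $O(2^{(1-\varepsilon)\nu})$.

**(C)** Consider directed graphs with $m$ arcs and $L$ cyclically ordered layers, where each arc leads from one layer to the next. For every $\varepsilon>0$ there is $L\ge3$ such that the statements "there is no cycle of length $L$" have no proofs verifiable in time $O(m^{2-\varepsilon})$.

Hypothesis (S$_3$) is used in [3], and is modelled on the nondeterministic strong exponential time hypothesis of [2]. It implies (S$_\ell$) for larger $\ell$. Hypothesis (C) strengthens the cycle hypothesis of [1] by allowing hints, and should be regarded as less established. None of them has been proved.

A *network* is a directed graph with layers $V_0,\dots,V_L$ in which every arc leads from one layer to the next. The *inputs* $V_0$ and the *outputs* $V_L$ are both numbered $1,\dots,k$. The *path matrix* $K$ has as entry $K_{ij}$ the number of paths from input $j$ to output $i$. The network has *type* $(k,s,P)$, where $P\ge2$, if

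- it has at most $s$ nodes and at most $s$ arcs, and $k^2\le s$;
- at each node at most $P$ paths start, and at most $P$ paths end.

The condition $k^2\le s$ ensures that the whole path matrix fits into a hint of about the size of the network.

LEMMA 2. (i) *Let a statement as in (S$_\ell$) be given. Let $g\ge1$ be an integer with $(2\ell-1)g\le\nu$, and put $N:=2^g$. One can construct $2^{\nu-(2\ell-1)g}\nu^{O(1)}$ networks of type*
$$
\big(N^{\ell-1},\ O(N^{2\ell-2}),\ O(N^{2\ell-1})\big)
$$
*such that the statement is true if and only if all their path matrices have zero diagonal.*

(ii) *For a statement as in (C), the same holds with one network of type $(\lceil m^{2/3}\rceil,s,O(s^L))$, where $s=O(m^{4/3})$.*

*The constructions take time linear in these total sizes, up to factors polynomial in $\nu$ and $\log m$, respectively.*

*Proof.* (i) Choose disjoint groups $\xi_0,\dots,\xi_\ell$ of $g$ variables each, and a further group $\zeta$ of $(\ell-2)g$ variables. Every clause avoids at least one group $\xi_i$. Give it one such $i$ as its index.

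We construct one network for each assignment of the ungrouped variables and each tuple $(b_0,\dots,b_\ell)$ of possible clause counts with sum at least $b$. There are $\nu^{O(1)}$ such tuples. An *$i$-assignment* gives values to $\zeta$ and to all $\xi_j$ with $j\ne i$. It is *admissible* if it satisfies exactly $b_i$ clauses of index $i$.

The layers $V_0$ and $V_{\ell+1}$ consist of the assignments of $\xi_1,\dots,\xi_{\ell-1}$, numbered in the same way. For $1\le i\le\ell$, the layer $V_i$ consists of the assignments of $\zeta$ and of all $\xi_j$ with $j\notin\{i-1,i\}$. For $0\le i\le\ell$, each admissible $i$-assignment gives an arc from its restriction in $V_i$ to its restriction in $V_{i+1}$.

Along a path from an input to an output, $\zeta$ is constant. The group $\xi_j$ has one value on the arcs $0,\dots,j-1$ and one value on the arcs $j+1,\dots,\ell$. For $j=0$ and $j=\ell$ only one of these values occurs. For the other $j$ they are the values recorded in the input and in the output. Hence the paths whose input and output agree correspond exactly to the assignments with clause counts $b_0,\dots,b_\ell$.

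There are $N^{2\ell-2}$ possible $i$-assignments for each $i$, which gives the size. Inputs and outputs have degree at most $N^{\ell-1}$. All other nodes have in-degree and out-degree at most $N$. This gives $P=O(N^{2\ell-1})$.

(ii) Delete isolated nodes, and cut the graph open by splitting one layer into a first and a last layer. Divide the nodes of the split layer into $O(m^{1/3})$ groups of at most $k=\lceil m^{2/3}\rceil$ nodes, and number the nodes within each group.

For each group take a copy of the cut graph, retaining in the first and last layers only the nodes of that group. Identify equally numbered nodes in the first layers of all copies, and likewise in the last layers. Add isolated inputs and outputs if necessary. A path from an input to an output stays in one copy. Thus the diagonal of $K$ vanishes if and only if there is no cycle of length $L$. The bounds on $s$ and $P$ are immediate. □

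Let $\mathcal T_n$ be the set of unit lower triangular $n\times n$ matrices with entries $0,\pm1$ and at most three nonzero entries in each row and column. The next lemma turns a proposed path matrix into such a matrix, which is extremely ill-conditioned whenever the proposal is wrong.

LEMMA 3. *Let a network of type $(k,s,P)$, a $k\times k$ matrix $Y$ with integer entries in $[0,P]$, and an integer $t\ge1$ be given. One can construct $T\in\mathcal T_n$ with $n=O(ts\log P)$, in time $\tilde O(ts\log P)$, such that*
$$
\|T^{-1}\|=O(P^2\log P)\quad\text{if }Y=K,\qquad\qquad \|T^{-1}\|\ge4^t\quad\text{if }Y\ne K .
$$

*Proof.* We build an acyclic multigraph with signed arcs. The sign of a path is the product of the signs of its arcs. Arcs are positive unless stated otherwise.

*Step 1: subtracting $Y$.* For each entry $y=Y_{ij}>0$ add nodes $u_0,\dots,u_e$ to the network, where $e=\lfloor\log y\rfloor$. Add a negative arc from input $j$ to $u_0$, and two parallel arcs from $u_{h-1}$ to $u_h$ for $1\le h\le e$. Add an arc from $u_h$ to output $i$ whenever $2^h$ occurs in the binary expansion of $y$. This creates exactly $y$ negative paths from $j$ to $i$. Finally, place a new input before each old one, and join the two by two parallel arcs.

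We call the result a *stage*. It has $O(s+k^2\log P)=O(s\log P)$ nodes and arcs. Its matrix of signed path counts is $2M$, where $M:=K-Y$. Reversing all arcs gives a stage with matrix $2M^T$.

*Step 2: amplification.* Concatenate $2t$ stages, alternately original and reversed, by identifying the outputs of each with the inputs of the next. The signed path counts from the first inputs to the last outputs form the matrix $(4M^TM)^t$.

*Step 3: bounded degrees.* At each node, collect the incoming arcs by a balanced binary tree rooted at that node, with one leaf for each arc. Distribute the outgoing arcs by a second such tree. This preserves all signed path counts between old nodes. The new graph has no parallel arcs, in-degrees and out-degrees at most two, and $n=O(ts\log P)$ nodes.

Number the nodes in topological order. Let $W_{uv}$ be the sign of the arc from $v$ to $u$, or zero if there is none. Then $T:=I-W$ belongs to $\mathcal T_n$. Since $T^{-1}=\sum_jW^j$, the entry $(T^{-1})_{uv}$ is the signed number of paths from $v$ to $u$.

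*The case $Y\ne K$.* Since $M$ is a nonzero integer matrix, $(M^TM)_{jj}\ge1$ for some $j$. The spectral theorem and Jensen's inequality give
$$
\big((M^TM)^t\big)_{jj}\ge\big((M^TM)_{jj}\big)^t\ge1 .
$$
Hence $T^{-1}$ has an entry of size at least $4^t$.

*The case $Y=K$.* Suppose that a whole stage lies between $v$ and $u$. Every path from $v$ to $u$ passes through exactly one input and one output of that stage. The signed count therefore factors through $M=0$ or $M^T=0$, and $(T^{-1})_{uv}=0$. Thus the absolute sum of column $v$ is at most the number of paths which start at $v$ and stay in its own stage and the following one.

We first count before Step 3. All row and column sums of $Y=K$ are at most $P$. For an entry $y$, only $O(y)$ paths within the stage have a given first node and meet $u_0,\dots,u_e$. The same holds for a given last node. Hence $O(P)$ paths within one stage start or end at any given node, and $O(P^2)$ paths do so within two consecutive stages.

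All degrees are $O(P)$, so the trees of Step 3 have depth $O(\log P)$. A path from a given node of the new graph is determined by a path of the old graph and one of $O(\log P)$ stopping positions in the trees. Thus all absolute column sums of $T^{-1}$ are $O(P^2\log P)$. The same count applies to the rows. The assertion follows from $\|T^{-1}\|^2\le\|T^{-1}\|_1\|T^{-1}\|_\infty$. □

For $Y=K$ the signed path counts cancel, while the unsigned counts can grow exponentially with $t$. This is the wrapping effect of interval arithmetic (see Neumaier [12]). The next theorem says that, under our hypotheses, no fast method can always recognize the cancellation.

For a constant $\kappa>0$ we call $T\in\mathcal T_n$ *tame* if $\|T^{-1}\|\le n^\kappa$, and *wild* if $\|T^{-1}\|\ge n^{\log n}$. A pair $(\alpha,\kappa)$ with $\alpha\ge1$ is *hard* if there is no algorithm which, for all large $n$, accepts every tame matrix in time $\tilde O(n^\alpha)$ for some hint and never accepts a wild matrix.

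THEOREM 3. (i) *Assume (S$_\ell$), and let $0<\gamma\le1/(2\ell-2)$. Then $(\alpha,(4\ell-1)\gamma)$ is hard for $1\le\alpha<1+\gamma$. In particular, (S$_3$) implies that $(\alpha,11/4)$ is hard for $1\le\alpha<5/4$.*

(ii) *Assume (C). For $1\le\alpha<3/2$ there is $\kappa$ such that $(\alpha,\kappa)$ is hard.*

*Proof.* (i) Suppose that the pair is not hard. Given a statement with large $\nu$, apply Lemma 2(i) with
$$
g:=\lfloor\gamma\nu/(1+\gamma)\rfloor .
$$
This is allowed because $\gamma/(1+\gamma)\le1/(2\ell-1)$. For each network read from the hint a matrix $Y$ with integer entries in $[0,P]$, and check that its diagonal is zero. Apply Lemma 3 with $t=\nu^2$.

Let $T$ be the direct sum of all the resulting matrices, padded by an identity matrix if necessary, so that its order satisfies
$$
2^{\nu-g}\le n\le2^{\nu-g}\nu^{O(1)} .
$$
Accept the statement if the supposed algorithm accepts $T$ within its time bound, using the rest of the hint.

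If the statement is true, the hint can give $Y=K$ for every network. Since $g\le\gamma(\nu-g)$, we have $N\le n^\gamma$. For large $\nu$ it follows that
$$
\|T^{-1}\|=O(N^{4\ell-2}\log N)\le n^{(4\ell-1)\gamma}.
$$
Thus $T$ is tame, and some hint leads to acceptance.

If the statement is false, some $K$ has a nonzero diagonal entry, and so differs from its $Y$. Since $\log n\le\nu$ for large $\nu$, we obtain $\|T^{-1}\|\ge4^{\nu^2}\ge n^{\log n}$. Thus $T$ is wild and is not accepted.

The total time is $2^{\alpha\nu/(1+\gamma)}\nu^{O(1)}$, which contradicts (S$_\ell$).

(ii) Choose $\varepsilon>0$ with $4\alpha/3<2-\varepsilon$, take $L$ from (C), and put $\kappa:=2L+1$. Use Lemma 2(ii) and $t=\lceil4\log^2m\rceil$, and pad so that $n\ge s$. Then $n=\tilde O(m^{4/3})$. For large $m$, the matrix $T$ is tame if $Y=K$ and wild otherwise. If the pair were not hard, the argument above would give proofs verifiable in time $\tilde O(m^{4\alpha/3})$, contrary to (C). □

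Since $\gamma$ may be arbitrarily small, a polynomial overhead persists for condition numbers $O(n^\kappa)$ with any $\kappa>0$. For this it suffices that (S$_\ell$) holds for a single $\ell$.

## 5. Linear and Quadratic Programming

For $T\in\mathcal T_n$ put $Q:=T^TT$. This integer matrix is positive definite, has at most seven nonzero entries in each row, and satisfies $\|Q\|\le9$. Systems with $Q$ are solved by two substitutions in $O(n)$ operations.

Fix integers $q\ge2\kappa+3$ and $q'\ge0$, and put $\delta:=n^{-q}$ and $R:=n^{q'}$. We consider the families
$$
\min\ c^Tx\quad\text{s.t.}\quad(Q+E)x=0, \tag{4}
$$
$$
\min\ \tfrac12x^TQx+c^Tx. \tag{5}
$$
The uncertain data are $c\in[-\delta,\delta]^n$ and a diagonal matrix $E$ with entries in $[-\delta,\delta]$. Every member of either family is convex. The factor $T$ is given as part of the input.

If $T$ is tame, then $\lambda_{\min}(Q)\ge n^{-2\kappa}>\delta$. In that case every problem (4) has optimal value zero, and every problem (5) has its optimal value in $[-n^{2\kappa+1}\delta^2,0]$.

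THEOREM 4. *Let $(\alpha,\kappa)$ be hard; for instance, assume (S$_3$) and let $1\le\alpha<5/4$ and $\kappa=11/4$. No rigorous method achieves any one of the following in time $\tilde O(n^\alpha)$ for all tame $T$:*

(i) *a finite lower bound for (4);*

(ii) *a lower bound greater than $-\delta R/2$ for (5), either with free variables or with the simple bounds $|x_j|\le R$.*

*Moreover, no error-free test proves in this time, for all tame $T$, that the exactly given matrix $Q-\delta I$ is positive definite.*

*Proof.* Let $T$ be wild. Then $Q$ has a unit eigenvector $v$ with eigenvalue $0<\lambda\le n^{-2\log n}$. For large $n$ we have $\lambda<\delta/R\le\delta$. The vector $c:=-\delta v$ belongs to $[-\delta,\delta]^n$.

In (4) choose $E=-\lambda I$. All multiples of $v$ are feasible, so $f^*=-\infty$.

In (5) the point $x=Rv$ satisfies the simple bounds. Hence, with or without these bounds,
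$$
f^*\le\tfrac12\lambda R^2-\delta R\le-\delta R/2 .
$$
Finally, $Q-\delta I$ is not positive definite.

Thus a method with any of the stated properties succeeds for every tame matrix, with a suitable hint, and never succeeds for a wild matrix of large order. Since the problems are formed from $T$ in time $\tilde O(n)$, this contradicts hardness. □

For (5) with simple bounds, Algorithm 2 of [9] applied at $\tilde x=0$ returns $-2n\delta R$. By (ii), no rigorous method with the stated running time can always improve this by more than the factor $4n$. This is so although the true optimal values are $O(n^{2\kappa+1}\delta^2)$ in modulus, independently of $R$.

Next we allow the objective function to be given by code, as is customary in automatic differentiation. A *code list* of length $s\ge n$ computes a linear map $x\mapsto Bx$ on $\mathbf R^n$ by $s$ additions, subtractions and multiplications by integer constants. We consider
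$$
\min\ \tfrac12\|Bx\|^2+c^Tx,\qquad c\in[-\delta,\delta]^n, \tag{6}
$$
with free variables and $\delta=n^{-q}$, where $q\ge3$ is a fixed integer. One value or gradient costs $O(s)$ operations. The following theorem concerns problems with condition number one.

THEOREM 5. *Assume either (S$_3$) and $0\le\alpha<1/2$, or (C) and $0\le\alpha<1$. Then no rigorous method for (6) achieves $\underline f^*\ge-1$ in time $\tilde O(n^\alpha s)$ for all code lists with $B=I$. This remains true if the constants and the coefficients of all intermediate linear forms are bounded by a suitable fixed power of $s$.*

*Proof.* Take a network of type $(k,s,P)$ from Lemma 2 and a proposed path matrix $Y$ with zero diagonal and integer entries in $[0,P]$. Put $M:=K-Y$ and $n:=2k$, and define
$$
B(x,u):=(x,\ u-2n^qMx),\qquad x,u\in\mathbf R^k .
$$
The vector $Kx$ is computed by summing along the arcs, and $Yx$ is computed directly. Hence $B$ has a code list of length $O(s+k^2)=O(s)$. Its constants and coefficients are $O(n^qP)$, which is polynomial in $s$.

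If $Y=K$, then $B=I$. Otherwise let $M_{ij}\ne0$. Choose $x$ as twice the $j$-th unit vector, and $u:=2n^qMx$. Then $\frac12\|B(x,u)\|^2=2$ and $|u_i|\ge4/\delta$. A suitable $c$ gives $f^*\le2-4<-1$.

The supposed method therefore verifies $Y=K$ in time $\tilde O(k^\alpha s)$. Lemma 2(i) with $\ell=3$ and $g=\lfloor\nu/5\rfloor$ then gives proofs verifiable in time $2^{(4+2\alpha)\nu/5}\nu^{O(1)}$. This contradicts (S$_3$) if $\alpha<1/2$. Lemma 2(ii) gives the time $\tilde O(m^{(4+2\alpha)/3})$, whose exponent does not depend on $L$. This contradicts (C) if $\alpha<1$. □

## 6. Example

We apply the randomized variant of Algorithm 1 to the problems of Section 5. We take $a=0$, $r=1$ and $\theta=1/n$ with $n\ge2$, and treat all variables as free. By Theorem 1, the probability of a false bound is at most $1/n$ for every $T$, wild or not.

Now let $T$ be tame, and put $v:=Q^{-1}w$. Then
$$
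\|v\|_1\le n^{2\kappa+1},\qquad w^Tv\le n^{2\kappa+1}.
$$
The vector $nw$ is integral, so $v$ is computed exactly by $O(n)$ operations on numbers with $O(\log n)$ bits.

For the linear programs (4), take $\tau=1$, $\tilde x=0$ and $\tilde z=-v$. The defect is $d=w+c+Ev$, and
$$
\|\mathbf d-w\|_1\le n\delta+n^{2\kappa+1}\delta\le2n^{-2}\le\theta .
$$
The test is passed for both signs of $w$. Formula (2) gives $\underline f^*=0$, the exact optimal value.

For the quadratic programs (5), take $\tau=n^2\delta$ and $\tilde x=\tau v$. Here $d=\tau w+c$, so $\|\mathbf d-\tau w\|_1=n\delta=\theta\tau$. Formula (2) gives
$$
\underline f^*=-\tfrac12\tau^2w^Tv-2\delta\tau\|v\|_1\ge-n^{2\kappa+5}\delta^2 .
$$
This bound is of second order in $\delta$ and does not depend on $R$.

Both computations take time $\tilde O(n)$. With $r=\lceil\log n\rceil$ the time is still $\tilde O(n)$, and the error probability is at most $n^{-\log n}$. Under (S$_3$), reducing this probability to zero is impossible in time $O(n^{5/4-\varepsilon})$ for the linear programs with $\kappa=11/4$.

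Finally, consider (6) with $B=I$. The rigorous variant with $\tau=n\delta$ returns $-\tau^2/2-2\delta\tau\ge-1$ after $2n$ gradient evaluations. Hence the exponent in Theorem 5 under (C) is best possible.

## 7. Conclusions

Under the stated hypotheses, the restriction to finite simple bounds in cheap rigorous postprocessing cannot be removed. With free variables and narrow interval data, an error-free lower bound can be polynomially more expensive than solving, even if the exact solution and an exact sparse factorization are known. If a small, prescribed probability of error is acceptable, two perturbed problems suffice.

The negative results are asymptotic worst-case statements, and apart from Proposition 1 they are conditional. They do not cover exactly given problems whose convexity is known in advance. For the sparse families (4) and (5), the rigorous variant of Algorithm 1 takes time $\tilde O(n^2)$. The gap between this exponent and the exponents $5/4$ and $3/2$ remains open.
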